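# Spectral Clustering Oracles with Optimal Error at Every Memory Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering oracle for a $(k,\varphi,\varepsilon)$-clusterable graph probes the graph, builds a small data structure, and then reports the cluster of any queried vertex. Write $\delta=\varepsilon/\varphi^2$. Shen, Zhu, Peng and Huang (2026) gave an oracle whose memory $S$ and query time $T$ satisfy $S\cdot T\approx \mathrm{poly}(k/\varepsilon)\,n^{1+O(\delta)}$, and which errs on an $O(\varepsilon\log k/\varphi^3)$ fraction of each cluster. We improve both the error and the trade-off, assuming only that $\delta$ is below a constant. Our oracle errs on an $O(\varepsilon/\varphi)$ fraction of each cluster, which we show is optimal up to a constant factor. For fixed $\varphi$, its trade-off is $S\cdot T=\widetilde O(n\cdot T^{O(\delta)})$. This bound is independent of $k$ and holds down to polylogarithmic query time. We also prove that the factor $T^{\Theta(\varepsilon)}$ is necessary in the corresponding trade-off between preprocessing time and query time.

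## 1 Introduction

Graph clustering asks for a partition of the vertices into well-connected groups with few edges between them. On a very large graph, even storing the partition may be too expensive. A *spectral clustering oracle* keeps a short summary instead, and answers a query WhichCluster$(G,x)$ by combining the summary with a few random walks from $x$.

The oracles of Peng (2020), Gluch et al. (2021) and Shen and Peng (2023) use at least $\sqrt n$ memory. Shen et al. (2026) showed that memory can be reduced further at a proportional cost in query time. Their main theorem leaves three losses:

- The error and the required gap between $\varphi$ and $\varepsilon$ deteriorate with $k$, and the error also loses powers of $\varphi$.
- Memory and time carry polynomial factors in $k$.
- Memory and time carry a factor $n^{O(\varepsilon/\varphi^2)}$, which comes from running each walk until it mixes in a cluster.

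This leads to the following question.

> *Can an oracle with little memory be as accurate as the input allows, at a cost governed only by the ratio of $n$ to the memory?*

We show that it can, up to polylogarithmic factors and a factor depending on $\varphi$.

### 1.1 Basic definitions

Let $G=(V,E)$ be a $d$-regular graph on $n$ vertices, with $d\le \mathrm{poly}(n)$. Loops and parallel edges are allowed, so graphs of maximum degree $d$ can be padded with loops. A *probe* returns the $j$-th neighbor $x[j]$ of a vertex $x$. We write $\partial C$ for the set of edges with exactly one end in $C$. Throughout,
$$\nu=n/k,\qquad \delta=\varepsilon/\varphi^2,$$
and $\beta\ge1$ is a fixed constant.

**Definition 1.1 (clusterable graph).** A partition $C_1,\dots,C_k$ of $V$ is a *$(k,\varphi,\varepsilon)$-clustering* if, for every $i$:

- $|E(U,C_i\setminus U)|\ge\varphi d|U|$ for all $U\subseteq C_i$ with $|U|\le|C_i|/2$;
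- $|\partial C_i|\le\varepsilon d|C_i|$;
- $\nu/\beta\le|C_i|\le\beta\nu$.

A graph that has such a partition is *$(k,\varphi,\varepsilon)$-clusterable*.

**Definition 1.2 (oracle).** An oracle is given $n,d,k,\varphi,\varepsilon,\beta$. After randomized preprocessing, it answers each query deterministically with an element of $[k]\cup\{\bot\}$. Let $\widehat C_i$ be the set of vertices with answer $i$. The oracle has *error* $\alpha$ if, after renaming the labels, $|\widehat C_i\triangle C_i|\le\alpha|C_i|$ for every $i$.

An answer $\bot$ therefore counts as a mistake. Our space bounds include all working memory and all stored random bits.

### 1.2 Main results

The notation $\widetilde O$ hides factors $\mathrm{poly}(\log n,1/\varphi)$.

**Theorem 1.1 (informal; see Theorem 4.1).** *Suppose $\delta$ is below a sufficiently small constant. For every $k\ge2$ and every $1\le R\le n/k$, there is an oracle that*

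- *uses $\widetilde O(n/R^{1-O(\delta)})$ bits of space,*
- *answers each query in time $2^{\mathrm{poly}(1/\varphi)}\cdot\widetilde O(R^{1+O(\delta)})$,*
- *has error $O(\varepsilon/\varphi)$.*

To compare with the parameter $M$ of Shen et al. (2026), take $R=n/(kM)$. For fixed $\varphi$, the space is then $\widetilde O(kM(n/k)^{O(\delta)})$ and the query time is $\widetilde O((n/k)^{1+O(\delta)}/M)$.

**Table 1.** Space–time trade-offs. The third column omits logarithms and factors depending only on $\varphi$.

| work | assumption | $S\cdot T$ | error |
|---|---|---|---|
| Gluch et al. (2021); Shen et al. (2026), Item 1 | $\varepsilon\ll\varphi^3/\log k$ | $\mathrm{poly}(k/\varepsilon)\,n^{1+O(\delta)}$ | $O(\varepsilon\log k/\varphi^3)$ |
| Shen and Peng (2023); Shen et al. (2026), Item 2 | $\delta\ll k^{-9/2}\log^{-3}k$ | $\mathrm{poly}(k)\,n^{1+O(\delta)}$ | $O(k^{3/2}\delta^{1/3})$ |
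| Kapralov et al. (2026) | $\delta\log(1/\varepsilon)\ll1$ | $n^{1+O(\delta\log(1/\varepsilon))}$ | $\delta^{\Omega(1)}$, averaged over clusters |
| **Theorem 4.1** | $\delta\ll1$ | $n\cdot T^{O(\delta)}$ | $O(\varepsilon/\varphi)$ |

The earlier bounds on query time never fall below $n^{\Theta(\delta)}$. For constant $\varphi$ and, say, $k\le n^{0.99}$, Theorem 4.1 gives polylogarithmic query time with $n/\mathrm{polylog}(n)$ space and preprocessing time.

The factor $2^{\mathrm{poly}(1/\varphi)}$ comes only from the last stage of a query. Without that stage, every bound is polynomial in $1/\varphi$ and the error is $O(\delta)$ (Proposition 4.5).

Two lower bounds complement the oracle. The first shows that its error is optimal.

**Theorem 1.2 (error).** *There is a constant $d$ with the following property. For all $k\ge2$ and $0<\varepsilon\le\varphi\le1/(4d)$, there are arbitrarily large $d$-regular graphs with two $(k,\varphi,\varepsilon)$-clusterings (with $\beta=2$) such that every labeling has error $\Omega(\varepsilon/\varphi)$ for at least one of them.*

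For $R\le\sqrt{n/k}$, our preprocessing time is $\widetilde O(n/R^{1-O(\delta)})$. The second lower bound matches this for two clusters and constant $\varphi$, up to logarithms and the constant in the exponent.

**Theorem 1.3 (preprocessing).** *There are constants $d,\varphi_0,\varepsilon_0,c_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$, let $n$ be a sufficiently large multiple of $4$, and let $1\le T\le\sqrt n$. Suppose an oracle for $d$-regular $(2,\varphi_0,\varepsilon)$-clusterable graphs makes at most $T$ probes per query and has error $1/100$ with probability $0.9$. Then its preprocessing makes $\Omega_\varepsilon(n/T^{1/(1+c_0\varepsilon)})$ probes.*

We do not claim that the space bound is optimal.

### 1.3 Technical overview

**Short walks.** The data structure stores endpoints of walks from labeled random vertices, which we call *landmarks*. A query counts collisions with these endpoints. With about $n/R^2$ landmarks, a walk only has to spread over $R^2$ vertices. Its length is therefore $O(\log R/\varphi^2)$, and correcting for the walks that leave their cluster costs only $R^{O(\delta)}$.

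**Labeling the landmarks.** The landmarks for parameter $R$ are labeled by the oracle for $2R$. Each level contracts the error it inherits, so errors do not accumulate. At the first level we group the landmarks by solving many small semidefinite programs, in total time nearly linear in $k$.

**Resolving overlaps.** Thresholding gives sets $A_i$ close to the clusters $C_i$. The mistakes of many different sets may, however, fall in one cluster. A smallest-last priority order resolves these conflicts with only a constant-factor loss.

**Reaching the optimal error.** The steps so far give error $O(\varepsilon/\varphi^2)$, where the square comes from Cheeger's inequality. We then diffuse the labels, clipping the difference across each edge to $[-\varphi,\varphi]$. Inside a cluster, mistakes still decay at the Cheeger rate $\varphi^2$. Across the boundary, they enter at rate $\varphi\varepsilon$ instead of $\varepsilon$. The two rates balance at error $\varepsilon/\varphi$.

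### 1.4 Related work

**Clustering oracles.** Collision counting in graphs goes back to Goldreich and Ron (2011). Gluch et al. (2021) introduced dot product oracles with unequal numbers of stored walks and query walks. Kapralov, Kochetkova and Wrzos-Kaminska (2026) introduced polynomial filters with small coefficients to this setting. They obtained query time about $\sqrt{n/k}$ and sketched the $k$-independent trade-off in Table 1.

We use their filtering idea with a different polynomial, the standard majority polynomial. A related Bernstein-basis filter appears in Kapralov and Kochetkova (2026). They give a same-cluster test for a more general model with arbitrary noise, which may fail on an $O(\delta^{1/50})$ fraction of each cluster.

**Rounding.** Sinop (2016) recovers every cluster from a spectral-norm approximation, given the whole graph. Our semidefinite constraints are adapted from the $k$-means relaxation of Peng and Wei (2007). Our priority rule is a smallest-last ordering (Matula and Beck, 1983), computed in $O(\log k)$ halving rounds like the ordered partition of Gluch et al.

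**Nonlinear diffusion.** Limiting the flow on edges to avoid the Cheeger loss is an established idea in cut improvement and local clustering (Andersen and Lang, 2008; Wang et al., 2017; Fountoulakis et al., 2020). Those algorithms work on a whole cluster. We need a process that can be evaluated at one vertex, for any degree, and that keeps all $k$ outputs disjoint.

**Lower bounds.** Kapralov et al. (2026) note that error $\Omega(\varepsilon)$ is unavoidable. Theorem 1.3 uses the noisy parity instances behind the $n^{1/2+\Omega(\varepsilon)}$ bound of Chiplunkar et al. (2018).

## 2 Preliminaries

**Constants.** Given $\beta$, we choose a small $\theta>0$ and put $\eta=\theta^3$. We take $\beta$ and $\theta$ rational. We then choose a large $c_1$ and a small $c>0$, and assume $\delta\le c$. In estimates that involve $\eta$ or $\theta$, the constant in $O(\cdot)$ does not depend on them. "With high probability" (w.h.p.) means with probability $1-n^{-a}$, where the constant $a$ can be made as large as needed. We round $\varphi$ down to a power of $1/2$, which affects only constants.

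**Matrices.** Let $\mathbf A$ be the adjacency matrix, $\mathbf L=\mathbf I-\mathbf A/d$ the Laplacian, and $\mathbf M=\mathbf I-\mathbf L/2$ the lazy walk matrix. Let $\mathbf\Pi$ project onto the span of the vectors $\mathbf 1_{C_i}$, and let $\mathbf P$ project onto the bottom $k$ eigenvectors of $\mathbf L$. Unmarked norms are Euclidean or spectral. We write $\mathbf W[Y]$ for a principal submatrix and $\mathbf J$ for an all-ones matrix. Finally, $E_{\rm in}$ is the set of edges inside clusters.

**Lemma 2.1 (Cheeger estimates).** *If $w\ge0$ is supported on at most half of each cluster, then*
$$\sum_{xy\in E_{\rm in}}|w_x^2-w_y^2|\ge\varphi d\|w\|^2,\qquad \frac1d\sum_{xy\in E_{\rm in}}(w_x-w_y)^2\ge\frac{\varphi^2}2\|w\|^2. \tag{1}$$
*The top $k$ eigenvalues of $\mathbf M$ lie in $[1-\varepsilon,1]$, and the others lie in $[0,1-\varphi^2/4]$. Moreover,*
$$\|(\mathbf I-\mathbf\Pi)\mathbf P\|\le2\sqrt\delta,\qquad\|(\mathbf I-\mathbf P)\mathbf\Pi\|\le2\sqrt\delta,\qquad\|\mathbf P-\mathbf\Pi\|\le4\sqrt\delta\le\eta. \tag{2}$$

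*Proof.* Apply inner conductance to the level sets of $w^2$ and integrate. This gives the first inequality in (1). The second follows by Cauchy–Schwarz, since $\sum_{xy}(w_x+w_y)^2\le2d\|w\|^2$.

Given any vector $v$, subtract a median in each cluster and apply (1) to the positive and negative parts. This gives $v^T\mathbf Lv\ge\frac{\varphi^2}2\|(\mathbf I-\mathbf\Pi)v\|^2$. On the other hand, if $v=\sum_i a_i\mathbf 1_{C_i}$, then $v^T\mathbf Lv\le\frac2d\sum_i a_i^2|\partial C_i|\le2\varepsilon\|v\|^2$. By Courant–Fischer, $\lambda_k(\mathbf L)\le2\varepsilon$ and $\lambda_{k+1}(\mathbf L)\ge\varphi^2/2$.

Every unit vector $v$ in the range of $\mathbf P$ or of $\mathbf\Pi$ thus has $v^T\mathbf Lv\le2\varepsilon$. Both $\|(\mathbf I-\mathbf\Pi)v\|^2$ and $\|(\mathbf I-\mathbf P)v\|^2$ are then at most $4\delta$. Finally, $\mathbf P-\mathbf\Pi=(\mathbf I-\mathbf\Pi)\mathbf P-\mathbf\Pi(\mathbf I-\mathbf P)$. ∎

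The next lemma is the usual spectral profile argument (Goel et al., 2006).

**Lemma 2.2.** *For all $x,y,t$, we have $\mathbf M^t(x,y)\le4\beta/\nu+e^{-\varphi^2\lfloor t/2\rfloor/4}$.*

*Proof.* Let $q$ be a probability vector, $a=2\beta/\nu$ and $w=(q-a)_+$. The support of $w$ has size at most $\nu/(2\beta)$, and $\|w\|^2\ge\|q\|^2-2a$. By (1),
$$q^T\mathbf Lq\ge w^T\mathbf Lw\ge\tfrac{\varphi^2}2(\|q\|^2-2a).$$
Since $\|\mathbf Mq\|^2\le q^T\mathbf Mq$, it follows that $\|\mathbf Mq\|^2-2a\le(1-\varphi^2/4)(\|q\|^2-2a)$. Hence $\|\mathbf M^r\mathbf 1_x\|^2\le2a+e^{-\varphi^2r/4}$ for all $r$. Split $t$ into two halves and apply Cauchy–Schwarz. ∎

**Fact 2.3 (matrix Chernoff bound; Tropp, 2012).** *Let $\mathbf X_1,\dots,\mathbf X_N$ be independent positive semidefinite $n\times n$ matrices of norm at most $r$. If $u\ge6\|\mathbb E\sum_a\mathbf X_a\|$, then $\Pr[\|\sum_a\mathbf X_a\|\ge u]\le n2^{-u/r}$.*

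## 3 Dot product oracle with short walks

Fix $1\le R\le\nu$ and define
$$\Lambda=\min(\nu,R^2),\quad t_1=\Big\lceil\frac{10\ln(\Lambda/\eta)}{\varphi^2}\Big\rceil,\quad m=\max\Big(1,\Big\lceil\frac{2t_1\varepsilon}\eta\Big\rceil\Big),\quad s=\Big\lceil\frac{2t_1}m\Big\rceil,\quad K=9^m.$$
Then $R\le\Lambda$, $m=O(\log n)$, $s\varepsilon\le2\eta$ and $K=O(R^{O(\delta)})$. We use the walk lengths
$$\mathcal T=\{sj:m\le j<2m\}\subseteq[2t_1,8t_1].$$
Lemma 2.2 gives
$$\mathbf M^t(x,y)\le5\beta/\Lambda\qquad\text{for all } t\ge t_1. \tag{3}$$

Draw $N=\lceil c_1K^2(n/\Lambda)\ln n\rceil$ independent uniform *landmarks* $y_1,\dots,y_N\in V$. Put $\omega=n/N$ and $\rho=\Lambda/\omega$, so that $\rho=\Theta(c_1K^2\log n)$. For $B\subseteq[N]$, let
$$v_B=\omega\sum_{a\in B}\mathbf 1_{y_a}.$$

**Theorem 3.1.** *Let $\mathcal B$ be a family of $\mathrm{poly}(n)$ subsets of $[N]$, possibly depending on the landmarks, with each index in at most $\Delta$ sets. Let $1/\mathrm{poly}(n)\le\xi<1$. Algorithm 1 uses $\widetilde O(K^2\xi^{-2}n/R)$ time and space. W.h.p., the following holds for all $x\in V$ simultaneously. Algorithm 2 estimates every value*
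$$(\mathbf M^tv_B)(x)=\langle\mathbf M^{t_1}\mathbf 1_x,\mathbf M^{t-t_1}v_B\rangle\qquad(t\in\mathcal T,\ B\in\mathcal B)$$
*within $\xi$, in time $\widetilde O(\Delta K^2\xi^{-4}R)$ and with $\widetilde O(|\mathcal B|)$ additional space.*

### 3.1 The dot product oracle

Let $Q=\lceil c_1\Lambda/(R\xi^2)\rceil$ and $R'=\lceil c_1R/\xi^2\rceil$. An element of $\mathbb Z_{2d}^{t_1}$ encodes the moves of a lazy walk of length $t_1$.

**Algorithm 1: InitOracle$(\mathcal B,\xi)$.** For each $t\in\mathcal T$, do the following $\Theta(\log n)$ times independently.

1. Run $Q$ independent walks of length $t-t_1$ from each $y_a$. Store the pairs (endpoint, $a$) in a table sorted by endpoint.
2. Store independent uniform elements $z_0,\dots,z_{\lceil\log_2R'\rceil}\in\mathbb Z_{2d}^{t_1}$.

**Algorithm 2: QueryDot$(x)$.**

1. For each table and each $0\le r<R'$, with binary digits $r_1,r_2,\dots$, run the walk from $x$ encoded by $z_0+\sum_jr_jz_j$.
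2. For each pair (endpoint, $a$) in that table with the same endpoint, add $\omega/(QR')$ to that table's counter for every $B\ni a$.
3. For each $t$ and $B$, return the median of the counters. Only nonzero counters are stored, and unlisted estimates are zero.

### 3.2 Analysis of the dot product oracle

**Lemma 3.2.** *Fix $U\subseteq V$ before drawing the landmarks, and let $B=\{a:y_a\in U\}$. W.h.p., $\|\mathbf M^tv_B-\mathbf M^t\mathbf 1_U\|_\infty\le\eta/K$ for all $t\in\mathcal T\cup(\mathcal T-t_1)$. In particular, for these $t$ and all $x$,*
$$\omega\sum_{a\in[N]}\mathbf M^t(x,y_a)\le1+\eta. \tag{4}$$

*Proof.* By (3), $(\mathbf M^tv_B)(x)$ is a sum of independent terms in $[0,5\beta/\rho]$. Its mean is $(\mathbf M^t\mathbf 1_U)(x)\le1$. Apply Bernstein's inequality and a union bound. Taking $U=V$ gives (4). ∎

*Proof of Theorem 3.1.* Condition on landmarks that satisfy (4).

**Correctness.** Fix $x$, $B$ and one table. Its counter is
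$$Z=\frac{\omega}{QR'}\sum_{a\in B}\sum_{q,r}\mathbf 1[U_{a,q}=V_r],$$
where $U_{a,q}\sim p_a=\mathbf M^{t-t_1}\mathbf 1_{y_a}$ and $V_r\sim p=\mathbf M^{t_1}\mathbf 1_x$. So $\mathbb EZ=(\mathbf M^tv_B)(x)\le2$.

The $V_r$ are pairwise independent, because the difference of two codes is uniform and independent of $z_0$. Two summands of $Z$ are therefore independent unless they share a walk. They may share both walks, only the stored walk, or only the query walk. Using (3), (4) and $\omega\le\Lambda$, these three cases give
$$\operatorname{Var}Z\le\frac{\omega\,\mathbb EZ}{QR'}+\frac{\omega^2}Q\sum_{a\in B}\sum_vp_a(v)p(v)^2+\frac1{R'}\sum_vp(v)\Big(\omega\sum_{a\in B}p_a(v)\Big)^2\le\frac{2\Lambda}{QR'}+\frac{10\beta}Q+\frac4{R'}.$$
This is at most $\xi^2/10$. Chebyshev's inequality, the median, and a union bound over $x,t,B$ complete the argument.

**Runtime and space.** Each table has $NQ=\widetilde O(K^2\xi^{-2}n/R)$ entries. The number of entries at a given vertex is a sum of independent indicators. By (4), its mean is at most $2Q/\omega=O(\rho/\xi^2)$. W.h.p. it is $O(\rho/\xi^2)$ at every vertex. A query makes $R'$ lookups per table, and each entry found updates at most $\Delta$ counters. ∎

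### 3.3 The filter

Let $f(z)=\Pr[\mathrm{Bin}(2m-1,z)\ge m]$, a polynomial in $z$, and let $\mathbf F=f(\mathbf M^s)$.

**Lemma 3.3.** *We have $\mathbf F=\sum_{t\in\mathcal T}a_t\mathbf M^t$ with $\sum_t|a_t|\le K$. Moreover, $0\preceq\mathbf F\preceq\mathbf I$ and*
$$\|(\mathbf I-\mathbf P)\mathbf F\|\le(\eta/\Lambda)^2,\qquad\|\mathbf F-\mathbf\Pi\|\le3\eta,\qquad\|\mathbf F^{1/2}-\mathbf\Pi\|\le3\eta.$$

*Proof.* Expand $f(z)=\sum_{j\ge m}\binom{2m-1}jz^j(1-z)^{2m-1-j}$. Only the degrees $m,\dots,2m-1$ occur, and the absolute values of the coefficients sum to at most $3^{2m-1}$.

On $[0,1]$ we have $0\le f\le1$, $f(z)\le\binom{2m-1}mz^m\le4^{m-1}z^m$, and $1-f(z)=f(1-z)$. If an eigenvalue $\mu$ of $\mathbf M$ is at least $1-\varepsilon$, then $\mu^s\ge1-2\eta$, and so $f(\mu^s)\ge1-2\eta$. If $\mu\le1-\varphi^2/4$, then $m-1\le2t_1\varphi^2\delta/\eta$ gives
$$f(\mu^s)\le4^{m-1}e^{-\varphi^2t_1/2}\le e^{-\varphi^2t_1/4}\le(\eta/\Lambda)^2.$$
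Thus $\mathbf F$ and $\mathbf F^{1/2}$ are both within $2\eta$ of $\mathbf P$. Now use (2). ∎

Consequently, Algorithm 2 also estimates $(\mathbf Fv_B)(x)$ within $K\xi$.

## 4 Spectral clustering oracles with optimal error

**Theorem 4.1.** *For every $\beta\ge1$ there is $c>0$ such that the following holds. Let $k\ge2$, $\varphi\in(0,1)$, $0\le\varepsilon\le c\varphi^2$ and $1\le R\le n/k$. There is an oracle that, for any $d$-regular graph with a $(k,\varphi,\varepsilon)$-clustering $C_1,\dots,C_k$, with probability at least $1-n^{-10}$:*

- *uses $\widetilde O(nR^{-1+O(\delta)})$ bits of space, during preprocessing and queries;*
- *has preprocessing time $\widetilde O((n/R+kR)R^{O(\delta)})$;*
- *answers every query in time $2^{O(\varphi^{-3}\log(2/\varphi))}\cdot\widetilde O(R^{1+O(\delta)})$;*
- *satisfies $|\widehat C_i\triangle C_i|\le O(\varepsilon/\varphi)|C_i|$ for every $i$, after renaming the labels.*

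*The hidden constants depend only on $\beta$.*

Section 4.1 groups the landmarks when $\Lambda=\nu$. Section 4.2 builds a coarse oracle for every $R$. Section 4.3 reduces its error to $O(\varepsilon/\varphi)$.

### 4.1 Grouping the landmarks

In this subsection $R\ge\sqrt\nu$, so $\Lambda=\nu$ and $\rho=N/k$. We use the following notation:

- $X_i=\{a:y_a\in C_i\}$ and $D=16\beta K^2\rho$;
- $\mathbf\Gamma=\sum_i\mathbf 1_{X_i}\mathbf 1_{X_i}^T/|X_i|$;
- $\mathbf S$ is the $n\times N$ matrix with columns $\sqrt\omega\,\mathbf 1_{y_a}$.

**Lemma 4.2.** *W.h.p., $\omega|X_i|=(1\pm\eta)|C_i|$ for all $i$, so that $\rho/(2\beta)\le|X_i|\le2\beta\rho$. Moreover,*
$$\|\mathbf\Pi\mathbf S\|^2\le1+\eta,\qquad\|\mathbf S^T\mathbf F\mathbf S-\mathbf\Gamma\|\le18\eta,\qquad\|(\mathbf F-\mathbf\Pi)\mathbf S\|=O(\eta).$$

*Proof.* The sizes follow from Chernoff's bound. They imply $\|\mathbf S^T\mathbf\Pi\mathbf S-\mathbf\Gamma\|\le\eta$, which gives the first norm bound.

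Let $\mathbf E=\mathbf F^{1/2}-\mathbf\Pi$. By (3), $\|\mathbf E\mathbf 1_y\|^2\le2\mathbf F(y,y)+2\beta/\nu\le12\beta K/\nu$ for every $y$. Hence $\mathbf E\mathbf S\mathbf S^T\mathbf E$ is a sum of independent positive semidefinite matrices of norm at most $12\beta K/\rho$. Its mean $\mathbf E^2$ has norm at most $9\eta^2$. By Fact 2.3, $\|\mathbf E\mathbf S\|\le8\eta$ w.h.p. The remaining bounds follow from
$$\mathbf S^T\mathbf F\mathbf S=(\mathbf\Pi\mathbf S+\mathbf E\mathbf S)^T(\mathbf\Pi\mathbf S+\mathbf E\mathbf S),\qquad(\mathbf F-\mathbf\Pi)\mathbf S=\mathbf F^{1/2}\mathbf E\mathbf S+\mathbf E\mathbf\Pi\mathbf S.\qquad∎$$

The next lemma lets us look for each $X_i$ in a small neighborhood of one landmark.

**Lemma 4.3.** *W.h.p., every $X_i$ contains an index $a$ such that $\omega\mathbf M^{sm}(y_a,y_b)\ge8/D$ for all but $O(\eta\rho)$ indices $b\in X_i$.*

*Proof.* Put $t=sm$, so that $t\varepsilon\le2\eta m$. Let $\mathbf M_i$ be the lazy walk on $C_i$ in which outgoing edges are replaced by loops. The median argument in Lemma 2.1 shows that its spectral gap is at least $\varphi^2/4$. As $t\ge2t_1$, we get $\mathbf M_i^t(x,z)\ge1/(2|C_i|)$ for all $x,z\in C_i$.

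Let $o(x)$ be the fraction of edges at $x$ that leave $C_i$. On $C_i$, the matrices $\mathbf M$ and $\mathbf M_i$ agree off the diagonal. On the diagonal, $\mathbf M_i(x,x)=\mathbf M(x,x)+o(x)/2\le e^{o(x)}\mathbf M(x,x)$. For an $\mathbf M_i$-walk $x_0,\dots,x_t$, define
$$H(x,z)=\mathbb E\Big[\sum_{j<t}o(x_j)\ \Big|\ x_0=x,\ x_t=z\Big].$$
Comparing path weights and applying Jensen's inequality gives
$$\mathbf M^t(x,z)\ge\mathbf M_i^t(x,z)\,e^{-H(x,z)}.$$

From a uniform start, the sum defining $H$ has mean at most $t\varepsilon$. The average of $H$ over $C_i\times C_i$ is therefore at most $2t\varepsilon\le4\eta m$. So all but an $\eta$ fraction of the pairs have $H\le4m$. For these pairs,
$$\omega\mathbf M^t(x,z)\ge\frac{\omega e^{-4m}}{2\beta\nu}\ge\frac8D.$$

At least half of the vertices $x\in C_i$ have at most $2\eta|C_i|$ exceptional partners $z$. W.h.p., some landmark is such a vertex. Also w.h.p., each of these exceptional sets receives at most $4\eta\beta\rho$ landmarks. ∎

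**Algorithm 3: GroupLandmarks.** Run InitOracle on the family of singletons, with $\xi=\eta/(DK)$. Then do the following for each $a\in[N]$.

1. Let $Y$ be the set of indices $b$ for which the estimate of $\omega\mathbf M^{sm}(y_a,y_b)$ is at least $4/D$.
2. Query $y_b$ for every $b\in Y$. Form a symmetric matrix $\mathbf W$ on $Y$ whose entries are within $K\xi$ of $\omega\mathbf F(y_b,y_{b'})$.
3. Find a matrix $\mathbf Z\succeq0$ on $Y$ with entries in $[0,4\beta/\rho]$, row sums at most $1$, and $\|\mathbf Z-\mathbf W\|\le25\eta$.
4. For each $b\in Y$, let $B=\{b':\mathbf Z(b,b')\ge1/(4\beta\rho)\}$. *Accept* $B$ if it is nonempty and $\|\mathbf W[B]-\mathbf J/|B|\|\le\theta$. *Keep* an accepted set unless a previously kept set contains at least half of it.

**Lemma 4.4.** *W.h.p., Algorithm 3 keeps exactly $k$ sets, which can be numbered so that $|B_i\triangle X_i|=O(\theta\rho)$. Each index lies in at most $D^2$ of them. The algorithm uses $\widetilde O(K^{O(1)}n/R)$ space and $\widetilde O(K^{O(1)}(n/R+kR))$ time.*

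*Proof.* **Runtime and space.** Every $b\in Y$ has $\omega\mathbf M^{sm}(y_a,y_b)\ge2/D$. By (4), $|Y|\le D$. By symmetry, each index lies in at most $D$ of the sets $Y$, and hence in at most $D^2$ candidates $B$. Lemma 4.2 and $DK\xi=\eta$ give
$$\|\mathbf W-\mathbf\Gamma[Y]\|\le19\eta. \tag{5}$$

The matrix $(1-\eta)\mathbf\Gamma[Y]+\frac\eta{4D}(\mathbf I+\mathbf J)$ satisfies every constraint in Step 3 with slack at least $\eta/(4D)$. The feasible region is thus a bounded convex set containing a ball of radius $1/\mathrm{poly}(D)$. Its constraints are linear or semidefinite, so the ellipsoid method finds a feasible point in $\mathrm{poly}(D)$ time (Grötschel et al., 1988).

For each index, we maintain the list of kept sets containing it. Each of the $N=k\rho$ iterations then costs at most $D+1$ calls to QueryDot and $\mathrm{poly}(D)$ further work. Theorem 3.1 and $k\le n/R$ give the stated bounds.

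**Every accepted set is close to some $X_i$.** If $B$ is accepted, then $\|\mathbf\Gamma[B]-\mathbf J/|B|\|\le2\theta$ by (5). The nonzero eigenvalues of $\mathbf\Gamma[B]$ are the nonzero numbers $r_j=|B\cap X_j|/|X_j|$. By Weyl's inequality, one of them, say $r_i$, is at least $1-2\theta$, and the others are at most $2\theta$. Also,
$$(1-2\theta)|B|\le\mathbf 1_B^T\mathbf\Gamma\mathbf 1_B=\sum_jr_j|B\cap X_j|\le|B\cap X_i|+2\theta|B|.$$
Hence $|B\triangle X_i|=O(\theta\rho)$.

**Every $X_i$ is close to some accepted set.** Take the index $a$ from Lemma 4.3, and let $X'=X_i\cap Y$. Then $|X_i\setminus X'|=O(\eta\rho)$.

By (5), the matrix $\mathbf Z[X']-\mathbf\Gamma[X']$ has spectral norm at most $44\eta$. Its nuclear norm is at most $\operatorname{tr}\mathbf Z[X']+\operatorname{tr}\mathbf\Gamma[X']\le8\beta^2+1$. Its squared Frobenius norm is therefore $O(\eta)$.

Next, $\mathbf 1_{X'}^T\mathbf Z\mathbf 1_{X'}\ge(1-O(\eta))|X'|$, and the row sums of $\mathbf Z$ are at most $1$. So the entries of $\mathbf Z$ in $X'\times(Y\setminus X')$ sum to $O(\eta\rho)$. They lie in $[0,4\beta/\rho]$, so their squares sum to $O(\eta)$.

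By averaging, some row $b\in X'$ has squared distance $O(\eta/\rho)$ from $\mathbf 1_{X'}/|X_i|$. Let $B$ be its candidate. Each element of $B\triangle X'$ contributes at least $(4\beta\rho)^{-2}$ to this distance, so $|B\triangle X_i|=O(\eta\rho)$.

It follows that the blocks $j\ne i$ of $\mathbf\Gamma[B]$ have norm $O(\eta)$, and that $\mathbf 1_{B\cap X_i}/\sqrt{|X_i|}$ is within $O(\sqrt\eta)$ of $\mathbf 1_B/\sqrt{|B|}$. Therefore $\|\mathbf W[B]-\mathbf J/|B|\|=O(\sqrt\eta)\le\theta$, and $B$ is accepted.

Finally, two accepted sets close to the same $X_i$ share more than half of each. Two accepted sets close to different blocks share less than half of each. So exactly one set is kept for every $i$. ∎

### 4.2 A coarse oracle for every memory budget

Put $\gamma=600\beta\delta$.

**Proposition 4.5.** *W.h.p., Algorithm 4 builds an oracle with $|\widehat C_i\triangle C_i|\le13\gamma\nu$ for all $i$, and with query time $\widetilde O(R^{1+O(\delta)})$. Its space and preprocessing time are as in Theorem 4.1.*

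**Algorithm 4: CoarseOracle$(R)$.**

1. Obtain sets $B_1,\dots,B_k\subseteq[N]$ as follows.
   - If $R\ge\sqrt\nu$, draw the landmarks and run Algorithm 3.
   - Otherwise, build CoarseOracle$(\min(2R,\sqrt\nu))$, with classes $C_1',\dots,C_k'$. Then draw the landmarks, compute $B_i=\{a:y_a\in C_i'\}$ by querying, and discard the old oracle.
2. Run InitOracle$(\{B_1,\dots,B_k\},\eta/K)$ with fresh randomness. Let $\widehat g_i(x)$ be the resulting estimate of $(\mathbf Fv_{B_i})(x)$. This implicitly defines $A_i=\{x:\widehat g_i(x)\ge2/3\}$.
3. If $m=1$, give every index rank $1$. Otherwise set $U=[k]$ and repeat the following for $r=1,2,\dots$ until $U$ is empty.
   - Using $\lceil c_1k\ln n/\gamma\rceil$ fresh uniform vertices, estimate $o_i=|A_i\cap\bigcup_{j\in U\setminus\{i\}}A_j|$ for all $i\in U$.
   - Give rank $r$ to the indices whose estimate is at most $6\gamma\nu$, and remove them from $U$.

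A query $x$ returns an index of highest rank among those with $x\in A_i$, taking the smallest index in a tie. If there is no such index, it returns $\bot$.

**Lemma 4.6 (thresholding).** *Suppose $\|g-\mathbf 1_{C_i}\|^2\le\nu/(400\beta)$ and $\|\widehat g_i-g\|_\infty\le1/10$. Then*
$$|A_i\triangle C_i|\le576\beta\delta\nu+72\|(\mathbf I-\mathbf P)g\|^2.$$

*Proof.* The vector $\mathbf\Pi g-\mathbf 1_{C_i}$ is constant on clusters and has norm at most $\|g-\mathbf 1_{C_i}\|$. Its entries are therefore at most $1/20$ in absolute value. So every $x\in A_i\triangle C_i$ has $|((\mathbf I-\mathbf\Pi)g)(x)|\ge1/6$, and $|A_i\triangle C_i|\le36\|(\mathbf I-\mathbf\Pi)g\|^2$. By (2), $\|(\mathbf I-\mathbf\Pi)g\|\le2\sqrt\delta\|g\|+\|(\mathbf I-\mathbf P)g\|$. Finally, $\|g\|^2\le2\beta\nu$. ∎

**Lemma 4.7 (ranks).** *Suppose $|A_i\triangle C_i|\le\gamma\nu$ for all $i$. Then w.h.p. Step 3 makes $\widetilde O(k)$ calls to QueryDot, and $|\widehat C_i\triangle C_i|\le13\gamma\nu$ for all $i$.*

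*Proof.* Suppose first that $m=1$, so that $\mathbf F=\mathbf M^s$. For $i\ne j$, we have $|B_i\cap B_j|=O(\theta\rho)$ in both cases of Step 1. By (3) and (4),
$$\widehat g_i(x)+\widehat g_j(x)\le1+3\eta+5\beta|B_i\cap B_j|/\rho<4/3.$$
The sets $A_i$ are thus disjoint, and $\widehat C_i=A_i$.

Now suppose $m\ge2$. Then $2t_1\varepsilon>\eta$, so $\gamma=\Omega(1/\log n)$ and each round makes $\widetilde O(k)$ calls.

Consider a vertex that lies in $q\ge2$ of the sets $A_j$ with $j\in U$. It lies in $A_j\setminus C_j$ for at least $q-1\ge q/2$ of them. Hence
$$\sum_{i\in U}o_i\le2\sum_{j\in U}|A_j\setminus C_j|\le2\gamma\nu|U|.$$
At least half of the indices in $U$ therefore have $o_i\le4\gamma\nu$. By Chernoff's bound, w.h.p. all of these are removed, and no index with $o_i>12\gamma\nu$ is removed. So there are $O(\log k)$ rounds.

We have $\widehat C_i\subseteq A_i$. A vertex of $A_i\setminus\widehat C_i$ lies in another set $A_j$ whose rank is at least that of $i$. This $j$ was still in $U$ in the round when $i$ was removed. Thus $|A_i\setminus\widehat C_i|\le12\gamma\nu$. ∎

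*Proof of Proposition 4.5.* **Correctness.** We use induction over the $O(\log n)$ levels. By Lemma 4.7, it suffices to show $|A_i\triangle C_i|\le\gamma\nu$.

*Case $R\ge\sqrt\nu$.* Write $v=v_{B_i}=\sqrt\omega\,\mathbf S\mathbf 1_{B_i}$ and take $g=\mathbf P\mathbf Fv$. Lemmas 4.2 and 4.4 give
$$\|\mathbf Fv-\mathbf 1_{C_i}\|\le\|(\mathbf F-\mathbf\Pi)\mathbf S\|\sqrt{\omega|B_i|}+\|\mathbf\Pi\mathbf S\|\sqrt{\omega|B_i\triangle X_i|}+\|\mathbf\Pi v_{X_i}-\mathbf 1_{C_i}\|=O(\sqrt{\theta\nu}).$$
By Lemma 3.3, $\|\mathbf Fv-g\|\le(\eta/\nu)^2\|v\|_1=O(\eta^2)$. So $g$ meets both hypotheses of Lemma 4.6. Since $(\mathbf I-\mathbf P)g=0$, the claim follows.

*Case $R<\sqrt\nu$.* Take $g=\mathbf F\mathbf 1_{C_i'}$. Lemma 3.2 and Theorem 3.1 give $\|\widehat g_i-g\|_\infty\le2\eta$. By induction, $\|\mathbf 1_{C_i'}-\mathbf 1_{C_i}\|^2\le13\gamma\nu$. Lemma 3.3 and (2) then give
$$\|g-\mathbf 1_{C_i}\|\le\sqrt{13\gamma\nu}+3\eta\sqrt{\beta\nu},$$
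$$\|(\mathbf I-\mathbf P)g\|^2\le\eta^4\|(\mathbf I-\mathbf P)\mathbf 1_{C_i'}\|^2\le2\eta^4(13\gamma+4\beta\delta)\nu.$$
Lemma 4.6 yields $|A_i\triangle C_i|\le(576+O(\eta^4))\beta\delta\nu\le\gamma\nu$.

**Runtime and space.** A query is one call to QueryDot, and takes $\widetilde O(K^{O(1)}R)$ time. When $R<\sqrt\nu$, labeling the landmarks takes time
$$N\cdot\widetilde O((2R)^{1+O(\delta)})=\widetilde O(nR^{-1+O(\delta)}).$$
Together with Theorem 3.1 and Lemmas 4.4 and 4.7, this shows that each level meets the claimed bounds for its own parameter.

Every earlier level has a parameter $\bar R\in[R,\sqrt\nu]$, for which $k\bar R\le n/\bar R$. Its time and space are thus $\widetilde O(n\bar R^{-1+O(\delta)})$. The exponent is negative, so this is within the bound for $R$. ∎

### 4.3 Clipped diffusion

Fix a successful coarse oracle, and call its classes $C_1',\dots,C_k'$. Define
$$\psi(z)=\max(-\varphi,\min(\varphi,z)),\qquad h=\varphi/8,\qquad\tau=\Big\lceil\frac{4\ln(1/\varphi)}{3h\varphi^2}\Big\rceil.$$
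A *run* is a sequence of independent uniform indices $j_0,\dots,j_{\tau-1}\in[d]$, shared by all vertices and all labels. For each label $i$, it defines
$$u^i_0=\mathbf 1_{C_i'},\qquad u^i_{t+1}(x)=u^i_t(x)+h\,\psi\big(u^i_t(x[j_t])-u^i_t(x)\big). \tag{6}$$

**Algorithm 5: WhichCluster$(G,x)$.** Preprocessing stores $\Theta(\log n)$ independent runs. Return the label $i$ for which $u^i_\tau(x)>1/2$ in more than half of the runs. If there is no such label, return $\bot$.

**Lemma 4.8.** *In every run, $0\le u^i_t\le1$, and $u^i_t+u^{i'}_t\le1$ for $i\ne i'$. Hence at most one label qualifies in Algorithm 5.*

*Proof.* The right side of (6) is nondecreasing in both $u^i_t(x)$ and $u^i_t(x[j_t])$, so the update preserves pointwise order. Constant functions solve (6). Since $\psi$ is odd, $1-u^{i'}_t$ solves it too. At time $0$ we have $0\le u^i_0\le1-u^{i'}_0\le1$, and these inequalities persist. ∎

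**Lemma 4.9.** *Fix $i$ and let $e_t=|u^i_t-\mathbf 1_{C_i}|$. For all but $O(\varepsilon\nu/\varphi)$ vertices $x$, a random run has $\Pr[e_\tau(x)\ge1/2]\le1/4$.*

*Proof.* In step $t$, the value $e_t(x)$ changes by at most $h\varphi$. If the edge from $x$ to $y=x[j_t]$ is not in $\partial C_i$, the change equals $h\psi(e_t(y)-e_t(x))$. Write $\mathbb E_t$ for expectation over $j_t$, given the earlier steps.

**The total mass stays small.** The two ends of an edge outside $\partial C_i$ make opposite contributions to the expected change in $\|e_t\|_1$. Hence
$$\mathbb E_t\|e_{t+1}\|_1\le\|e_t\|_1+a,\qquad\text{where } a=2h\varphi\varepsilon\beta\nu.$$
So $\|e_t\|_1+(\tau-t)a$ is a nonnegative supermartingale. Its initial value is
$$O(\delta\nu)+O(\varepsilon\nu\ln(1/\varphi)/\varphi)=O(\delta\nu).$$
In particular, $\mathbb E\|e_t\|_1=O(\delta\nu)$ for $t\le\tau$. Let $\mathcal E_t$ be the event that $\|e_r\|_1\le\nu/(8\beta)$ for all $r\le t$. The maximal inequality gives $\Pr[\neg\mathcal E_\tau]=O(\delta)\le1/8$.

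**Large values decay.** Write $e=e_t$, $w=(e-1/4)_+$ and $\Phi_t=\|w\|^2$. If $e(x)\le1/8$, then $x$ contributes nothing to $\Phi_t$ or $\Phi_{t+1}$. There are at most $8\|e\|_1$ other vertices. At each of them, a change $z$ in $e(x)$ leaves a contribution of at most $(w_x+z)^2$. Summing over vertices and using $w\le1$ on the boundary edges,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{2h}d\sum_{xy\in E\setminus\partial C_i}\psi(e_x-e_y)(w_x-w_y)+2a+8h^2\varphi^2\|e\|_1. \tag{7}$$

Consider one edge of the sum and put $z=|w_x-w_y|$. Its term is at least $\min(z^2,\varphi z)$, and in particular is nonnegative. For every $\lambda\in[0,\varphi]$,
$$\min(z^2,\varphi z)\ge\lambda z-\lambda^2/4.$$
Use this with $\lambda=\varphi(w_x+w_y)/2$ on the edges of $E_{\rm in}$, and drop the other edges. On $\mathcal E_t$, the support of $w$ has size at most $4\|e\|_1\le\nu/(2\beta)$, so (1) applies. The sum in (7) is therefore at least
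$$\frac\varphi2\sum_{xy\in E_{\rm in}}|w_x^2-w_y^2|-\frac{\varphi^2}{16}\cdot2d\,\Phi_t\ \ge\ \frac38\varphi^2d\,\Phi_t.$$

Let $\phi_t=\mathbb E[\Phi_t\mathbf 1_{\mathcal E_t}]$. Since $h=\varphi/8$, the last term of (7) has expectation $O(h\varphi^3\delta\nu)=O(h\varphi\varepsilon\nu)$. As $\mathcal E_{t+1}\subseteq\mathcal E_t$,
$$\phi_{t+1}\le\big(1-\tfrac34h\varphi^2\big)\phi_t+O(h\varphi\varepsilon\nu).$$
We have $\phi_0=O(\delta\nu)$. By the choice of $\tau$,
$$\phi_\tau\le\varphi\,\phi_0+O(\varepsilon\nu/\varphi)=O(\varepsilon\nu/\varphi).$$

Finally, suppose $\Pr[e_\tau(x)\ge1/2]>1/4$. Then $e_\tau(x)\ge1/2$ and $\mathcal E_\tau$ hold together with probability at least $1/8$. So $x$ contributes at least $1/128$ to $\phi_\tau$, and there are at most $128\phi_\tau$ such vertices. ∎

*Proof of Theorem 4.1.* Build the oracle of Proposition 4.5 and answer queries with Algorithm 5.

**Correctness.** Fix $i$ and a vertex $x$ outside the exceptional set of Lemma 4.9. W.h.p., $e_\tau(x)<1/2$ in more than half of the runs. In that case $x$ receives label $i$ if and only if $x\in C_i$. A union bound over $i$ and $x$ gives $|\widehat C_i\triangle C_i|=O(\varepsilon/\varphi)|C_i|$ for every $i$.

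**Runtime and space.** Unrolling (6) at $x$ gives a binary tree of depth $\tau=O(\varphi^{-3}\log(2/\varphi))$. Its leaves are vertices determined by $x$ and the run. If the coarse oracle gives label $i$ to none of the leaves, then $u^i_\tau(x)=0$. So only $O(2^\tau\log n)$ labels need to be tested.

We enumerate these labels and evaluate the trees depth first. This takes $O(4^\tau\log^2n)$ coarse queries. Since $\varphi$ is a power of $1/2$, the arithmetic is exact with $\mathrm{poly}(1/\varphi)$ bits. The stored runs and the recursion stack take $\widetilde O(1)$ bits. ∎

## 5 Lower bounds

We use the standard fact that, for a large enough constant degree, a union of random perfect matchings on $a$ vertices satisfies $|\partial U|\ge|U|$ for all $|U|\le a/2$, with probability $1-o(1)$. This follows, for example, from Friedman (2008).

### 5.1 Hard Instance I: the error

*Proof of Theorem 1.2.* Take $k$ copies of such an expander, each of degree $d-1$ on $a\ge1/\varepsilon$ vertices. Call the first two copies $A$ and $A'$. Let $\ell=\lfloor1/(d\varphi)\rfloor-1$. Join $A$ to $A'$ by $\lfloor\varepsilon a\rfloor$ vertex-disjoint paths, each with $\ell$ new interior vertices, and pad all degrees to $d$ with loops. The set $Z$ of new vertices satisfies
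$$\frac{\varepsilon a}{4d\varphi}\le|Z|\le a.$$

We claim that adding $Z$ to either $A$ or $A'$ gives a $(k,\varphi,\varepsilon)$-clustering. Only the inner conductance of $A\cup Z$ needs an argument. Given a cut of $A\cup Z$, let $U$ be a side with $|U\cap A|\le a/2$. Let $r$ count the paths that meet $U$ but whose end in $A$ is outside $U$. The cut has at least $|U\cap A|+r$ edges, while $|U|\le(\ell+1)(|U\cap A|+r)$. Its conductance is therefore at least $1/(d(\ell+1))\ge\varphi$.

Suppose a labeling had symmetric difference less than $|Z|/2$ with every cluster of both clusterings. The classes matched to $A$ and to $A\cup Z$ would each contain more than half of $A$, so they would be the same class. The triangle inequality would then give $|Z|<|Z|$. Since every cluster has at most $2a$ vertices, the error is $\Omega(\varepsilon/\varphi)$. ∎

### 5.2 Hard Instance II: the preprocessing time

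*Proof of Theorem 1.3.* Let $\varphi_0=1/(2d)$ and $c_0=1/(10\ln d)$. Suppose that preprocessing makes at most $\sigma n$ probes, where $\sigma=\sigma_0T^{-1/(1+c_0\varepsilon)}$ and $\sigma_0=\sigma_0(\varepsilon)$ is small. Then $\sigma T\le\sigma^{-c_0\varepsilon}$, and $T\le\sigma n$ for large $n$. Below, $o(1)$ denotes a quantity that is small once $\sigma_0$ is small and $n$ is large.

**The instance.** Let $H$ be a union of $d$ random perfect matchings on $[n/2]$. Give each vertex $u$ an independent uniform label $\chi_u\in\{\pm1\}$. *Erase* each edge independently with probability $\varepsilon$. An erased edge $uv$ gets a uniform sign $b_{uv}$, and every other edge gets $b_{uv}=\chi_u\chi_v$.

The graph $G$ has vertex set $[n/2]\times\{\pm1\}$. If $uv$ is in the $j$-th matching, then the $j$-th neighbor of $(u,z)$ is $(v,zb_{uv})$. A probe of $G$ thus reveals one edge of $H$ and its sign.

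Say that a labeling *violates* an edge if the product of its values at the two ends differs from the sign of the edge. With probability $1-o(1)$, $H$ is an expander and $\chi$ violates at most an $\varepsilon$ fraction of the edges. Let $\chi^*$ be a labeling that violates the fewest edges. It satisfies at least half of the edges of every cut, since otherwise flipping one side would improve it. Hence the sets $\{(u,\chi^*_u)\}$ and $\{(u,-\chi^*_u)\}$ form a $(2,\varphi_0,\varepsilon)$-clustering of $G$.

Every edge leaving $\{u:\chi_u\ne\chi^*_u\}$ is violated by $\chi$ or by $\chi^*$. By expansion, $\chi^*$ agrees with $\chi$ or with $-\chi$ on at least $99\%$ of the vertices, provided $\varepsilon_0$ is small.

Choose uniform $x',x\in[n/2]$. Query $(x',1)$ and then $(x,1)$. Comparing the two answers predicts $\chi_x\chi_{x'}$ with probability at least $0.9-0.04-0.02-o(1)>0.8$. We show that this is impossible.

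**Extra information.** Before the last query, reveal $\chi_{x'}$ and the labels of all vertices touched so far. Only $O(\sigma n)$ vertices are ever touched, so $x$ is untouched with probability $1-o(1)$. Assume that it is.

During the last query, grow a tree rooted at $x$. When a probe from a tree vertex reaches an untouched vertex, add that vertex and edge to the tree. Reveal the label of every other newly touched vertex.

A *hit* is a newly found non-tree edge with an end in the tree. At a hit, put a *mark* on each end that lies in the tree, and reveal its label. The root also carries a mark from the start, but its label is hidden. Call the execution *bad* if two marks are joined by a tree path, possibly empty, with no erased edge.

**An ideal experiment.** Condition on $H$ and on the erasures. The signs of the tree edges are fresh uniform bits. Delete the erased edges from the tree. Given the signs, the labels in each remaining component are determined by one independent uniform bit. So until the execution is bad, every revealed label is a fresh uniform bit, independent of $\chi_x$. The sign of a non-tree edge depends only on revealed labels and on that edge's own noise.

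In the *ideal* experiment, all revealed labels and all tree signs are fresh uniform bits throughout, and non-tree signs follow the same rule as before. The two experiments can be coupled to agree until the execution is bad. The ideal experiment never looks at $\chi_x$ or at the erasures of tree edges. The prediction therefore succeeds with probability at most $1/2+\Pr_{\rm ideal}[\text{bad}]+o(1)$.

**Bad executions are rare.** Expose the matchings as they are probed. The far end of each new edge is uniform on a set of at least $n/4$ vertices. Each probe is thus a hit with probability $O(\sigma)$. By Markov's inequality, with probability $1-o(1)$ there are at most $L=\sigma^{-2c_0\varepsilon}$ marks. Stop the process if this number is exceeded.

Let $\ell=\frac12\log_d(1/\sigma)$. Call a tree vertex *near* if it is within tree distance $\ell$ of an existing mark. At most $O(L\sigma^{-1/2})$ vertices are ever near. Two marks within distance $\ell$ can arise in only two ways.

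1. A probe from a near vertex is a hit. The total probability of this is $O(L\sigma^{-1/2}\cdot\sigma)$.
2. A probe lands on a near vertex, or on an existing tree vertex within tree distance $\ell$ of its origin. The total probability of this is $O(TL\sigma^{-1/2}/n)$.

Both bounds are $O(L\sigma^{1/2})=o(1)$. If neither event occurs, all marks are more than $\ell$ apart. Given the ideal transcript, the tree edges are still erased independently. The execution is then bad with probability at most
$$L^2e^{-\varepsilon\ell}=\sigma^{-4c_0\varepsilon+5c_0\varepsilon}=o(1).$$
So the prediction succeeds with probability at most $1/2+o(1)$, a contradiction. ∎
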